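# Extended Least Squares Need Not Converge for an Invertible Moving Average

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the extended least squares recursion, with a priori or a posteriori residuals or with a scalar gain, for an invertible Gaussian moving average of known order $p$. The true parameter is the only equilibrium of the mean differential equation and is always locally stable. Nevertheless, for every sufficiently large $p$ there is an open set of such processes on which the method fails. From every initial condition, with positive probability, the estimates do not converge and the mean square prediction error stays above its optimal value. The coefficients can be chosen with $\sum|c_j|<1+\varepsilon$ and $\sum c_j^2<\varepsilon$, whereas $\sum|c_j|<1$ implies Ljung's positive real condition. The process can also be chosen so that the local periodogram of the estimation error follows forever, to within $\varepsilon$, any prescribed continuous vector field that points into a cube. The same examples defeat the Åström–Wittenmark regulator on plants without zeros. They have high order and a zero near the unit circle, and the persistent error is small.

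## 1. Introduction

Kushner and Huang [1] found the rate of convergence of stochastic approximations whose noise is correlated and not additive. Besides conditions on the noise, their theorem needs two things: the iterates must converge w.p.1, and the linearized mean dynamics must be stable. They were motivated by the identification and self-tuning schemes of Ljung [2, 3]. We consider a basic scheme of this kind in which the second requirement is automatic, and show that the first can be false.

The scheme is extended least squares, also called pseudo-linear regression [4]. It estimates a noise polynomial $C$ by regressing each observation on its own past residuals. Ljung [3] obtained convergence, subject to boundedness conditions, when

$$\operatorname{Re}\,(1/C)>1/2,\quad\text{equivalently}\quad |C-1|<1,\quad\text{on } |z|=1. \tag{1.1}$$

For a scalar gain he needed only $\operatorname{Re}C>0$. With a posteriori residuals, (1.1) suffices without any monitoring of the estimates [5, 6].

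Some condition is needed in general, because with an autoregressive part the true parameter can be an unstable equilibrium [7]. This cannot happen for a pure moving average. There the linearization has all its eigenvalues equal to $-1$, for every invertible $C$ [8], and there is no other equilibrium. It is therefore natural to ask whether invertibility alone gives convergence. At order one, which is studied in [9], invertibility is the same as (1.1). For general order we know of no earlier proof or counterexample.

We show that the answer is no for every sufficiently large order. The number 1 in $|C-1|<1$ cannot be increased, and the 0 in $\operatorname{Re}C>0$ cannot be lowered. Just outside these conditions the algorithm can approximately reproduce any prescribed flow in a cube, on the time scale given by the sum of its gains.

The mechanism is as follows. A zero of $C$ near $z=1$ reduces the mean differential equation to a stable linear system with one scalar nonlinearity, which is quadratic at the origin. The linear system is far from normal. Small coefficients of $C$ at long lags let us prescribe its impulse response, and we prescribe one for which the loop sustains itself.

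That transient growth and quadratic feedback can defeat a stable linearization is an idea from hydrodynamics [10]. The imitation of general flows by special systems with fast auxiliary variables is in the spirit of [11, 12], and the programming of quadratic interactions in that of [13]. Our passage from the differential equation to the algorithm is the usual Poisson equation argument [14]. The main new step is Lemma 4, which shows that moving averages supply all the impulse responses needed.

Section 2 describes the algorithms and derives the feedback loop. Section 3 designs the loop, and Section 4 realizes it by a moving average. The theorem is stated and proved in Section 5.

## 2. Notation and Formulation of the Problem

For $x\in R^p$ put $C_x(z)=1+x_1z+\dots+x_pz^p$. Let $\mathcal S$ be the set of $x$ for which $C_x$ has no zero in $|z|\le1$. The true parameter is $\theta=(c_1,\dots,c_p)'\in\mathcal S$, and $C=C_\theta$. We observe

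$$y_n=w_n+c_1w_{n-1}+\dots+c_pw_{n-p},$$

where the $w_n$ are independent standard normal variables. Given residuals $e_n$, define $\phi_n=(e_n,\dots,e_{n-p+1})'$ and the prediction error $\tilde y_{n+1}=y_{n+1}-X_n'\phi_n$. The recursion is

$$X_{n+1}=X_n+S_{n+1}^{-1}\phi_n\tilde y_{n+1},\qquad S_{n+1}=S_n+\phi_n\phi_n'. \tag{2.1}$$

An initial condition is any deterministic choice of $X_0$, $\phi_0$ and a positive definite $S_0$. We treat three versions.

**(E1)** The recursion (2.1), with $e_{n+1}=\tilde y_{n+1}$.

**(E2)** The recursion (2.1), with $e_{n+1}=y_{n+1}-X_{n+1}'\phi_n$.

**(E3)** As (E1), with $S_{n+1}^{-1}$ replaced by $a_n=a/(n+1)^\alpha$, where $a>0$ and $1/2<\alpha\le1$.

For (E1) and (E2) set $a=\alpha=1$ and $R_n=S_n/n$. For (E3) set $R_n=I$. Let $X(\cdot)$ be the piecewise linear path with value $X_n$ at $t_n=\sum_{k<n}a_k$. Constants $K$ may change from line to line. Those written $K_p$ may depend on the order and on the polynomial $C^0$ introduced below.

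**The mean field.** For $x\in\mathcal S$, let $\rho_j(x)$ be the autocovariances of the stationary process $(C/C_x)w$. Put

$$\bar h(x)=(\rho_1(x),\dots,\rho_p(x))',\qquad G(x)=(\rho_{i-j}(x))_{i,j=1}^p .$$

The mean differential equation is $\dot x=R^{-1}\bar h(x)$, with $\dot R=G(x)-R$ for (E1), (E2), and $R=I$ for (E3). Since $C/C_x$ has constant term 1, we have $\rho_0(x)>1$ for $x\ne\theta$.

**Remark.** We have $\rho_j+\sum_i x_i\rho_{j-i}=0$ for $j>p$. Hence $\bar h(x)=0$ makes $(C/C_x)w$ white, which forces $x=\theta$. The Jacobian of $\bar h$ at $\theta$ is truncated multiplication by $-1/C$, a triangular matrix with diagonal $-1$. These are the local facts quoted in Section 1.

**Approximate solutions.** A continuous path $x(\cdot)$ is an *$\eta$-solution* of $\dot x=g(x)$ if

$$\Big|x(t)-x(s)-\int_s^tg(x(r))\,dr\Big|\le\eta\quad\text{whenever } 0\le t-s\le1 .$$

From now on fix $0<\varepsilon<1$, the cube $\mathcal Q=[1,2]^d$, and a continuous $g:R^d\to R^d$ that *points into* $\mathcal Q$. This means that $g_j>0$ on the face $x_j=1$ and $g_j<0$ on the face $x_j=2$. For nonconvergence alone, $d=1$ and $g(x)=3-2x$ will do.

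Given a window $\Delta>0$ and frequencies $\varpi_1,\dots,\varpi_d$, the local periodogram of a real function $u$ is

$$\mathcal I_j(\tau)=\Big|\frac1\Delta\int_\tau^{\tau+\Delta}u(s)e^{-i\varpi_js}ds\Big|^2,\qquad j\le d .$$

We say that $u$ *simulates $g$ from $x^0$* if $|\mathcal I(0)-x^0|\le\varepsilon$, and $\mathcal I(\cdot)$ is an $\varepsilon$-solution of $\dot x=g(x)$ on $[0,\infty)$ that stays within $\varepsilon$ of $\mathcal Q$.

Our polynomials will satisfy

$$\sum_j|c_j|<1+\varepsilon,\qquad \sum_jc_j^2<\varepsilon. \tag{2.2}$$

In particular $|C-1|<1+\varepsilon$ and $\operatorname{Re}C>-\varepsilon$ on the unit circle.

**A zero near the circle.** Call $C^0=(1-z)D(z)$ a *boundary polynomial* if $D$ is a real polynomial of degree less than $p$, with $D(0)=1$ and no zero in $|z|\le1$. Identify $\xi\in R^p$ with $\xi(z)=\sum_{j=1}^p\xi_jz^j$. Define

$$H\xi=-\xi(z)/C^0(z)\bmod z^{p+1},\qquad \ell\xi=\frac{\xi(1)}{D(1)},\qquad \mathbf 1=(1,\dots,1)' .$$

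All eigenvalues of $H$ equal $-1$. The feedback loop mentioned in Section 1 is

$$\dot\xi=f(\xi):=H\xi+\frac{(\ell\xi)^2}{2(1+\ell\xi)}\,\mathbf 1 . \tag{2.3}$$

**Lemma 1.** *Let the true parameter be the coefficient vector $\theta^\delta$ of $(1-(1-\delta)z)D(z)$. Let $\xi$ range over a compact subset of $\{\ell\xi>-1\}$, and put $x=\theta^\delta+\delta\xi$. Then $x\in\mathcal S$ for small $\delta>0$. As $\delta\to0$, uniformly in $\xi$,*

$$\bar h(x)/\delta\to f(\xi),\qquad G(x)\to I .$$

**Proof.** Choose $r_0>1$ so that $D$ has no zero in $|z|\le r_0$. For small $\delta$, Rouché's theorem gives $C_x$ exactly one zero in this disc, and that zero is real and near 1. Write $C_x=(1-rz)D_x$, so that $D_x\to D$. Setting $z=1$ gives

$$(1-r)D_x(1)=\delta D(1)(1+\ell\xi).$$

Thus $1-r\sim\delta(1+\ell\xi)>0$, and $x\in\mathcal S$.

Now $C/C_x=1-\delta\sum_{k\ge1}b_kz^k$, where $\sum b_kz^k=\xi(z)/C_x(z)$. Therefore

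$$\rho_0=1+\delta^2\sum_kb_k^2,\qquad \rho_j=-\delta b_j+\delta^2\sum_kb_kb_{k+j}\quad(j\ge1).$$

Clearly $(b_1,\dots,b_p)'\to-H\xi$. Separating the pole at $1/r$ gives $b_k=(\ell\xi+o(1))r^k+O(r_0^{-k})$, uniformly in $k$. Hence $\delta\sum_kb_kb_{k+j}\to(\ell\xi)^2/(2(1+\ell\xi))$ for $0\le j\le p$. Q.E.D.

## 3. A Quadratic Loop with Prescribed Dynamics

We first encode $g$ in a system for complex amplitudes $A_j$, $V_j$ and $B_{jk}=B_{kj}$, with $1\le j,k\le m$:

$$\begin{aligned}
\dot A_j&=r_jA_j+V_j+\vartheta_j\sum_kB_{jk}\bar A_k,\\
\dot V_j&=\chi_jA_j-\mu V_j,\\
\dot B_{jk}&=\gamma(\beta_{jk}A_jA_k-B_{jk}).
\end{aligned} \tag{3.1}$$

Write $Z=(A,V,B)$ and, in this section, $x=(|A_1|^2,\dots,|A_d|^2)$.

**Lemma 2.** *There are $m\ge d$, coefficients in (3.1) with $\vartheta_j\chi_j\ne0$, and a compact set $\mathcal R$ with the following properties.*

*(a) The linear part of (3.1) is asymptotically stable.*

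*(b) The flow maps $\mathcal R$ into its interior at every positive time.*

*(c) On $\mathcal R$ we have $x\in\mathcal Q$ and $|\dot x-g(x)|\le\varepsilon/2$.*

*(d) Every interior point of $\mathcal Q$ is the value of $x$ at an interior point of $\mathcal R$ where $B_{jk}=\beta_{jk}A_jA_k$ for all $j,k$.*

**Proof.** *Part 1. A real system.* The reciprocals of affine functions that are positive on $\mathcal Q$ span a dense subspace of the continuous functions on $\mathcal Q$. Indeed, their closed span contains every $v$-derivative of $1/(1-v'x)$ at $v=0$, hence every monomial. So we can approximate each $g_j(x)/x_j$ uniformly by a sum $\sum_{k=d+1}^m g_{jk}/l_k(x)$, with the $l_k$ affine and positive. Introduce auxiliary variables $x_{d+1},\dots,x_m$ and set

$$\dot x_j=x_j\sum_{k>d}g_{jk}x_k\quad(j\le d),\qquad \dot x_k=\mu_0(1-l_k(x)x_k)\quad(k>d).$$

Let $\mathcal K$ be the region where $x\in\mathcal Q$ and $|x_k-1/l_k(x)|\le\varepsilon_1$ for $k>d$.

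If the approximation is close and $\varepsilon_1$ is small, then $\mathcal K$ lies in the open positive orthant and $|\dot x-g(x)|\le\varepsilon/4$ on it. The field then points strictly inward where $x\in\partial\mathcal Q$. For large $\mu_0$ it does so on the other faces too. The system has the form

$$\tfrac12\dot x_j=\lambda_j+x_j\Big(r_j+\sum_{k}a_{jk}x_k\Big),\qquad j\le m, \tag{3.2}$$

with real coefficients. This fixes the $r_j$.

*Part 2. The complex system.* Let $b$ be large, and take

$$\vartheta_j=e^{ij},\qquad \chi_j=b(i\lambda_j-1),\qquad \mu=b^{3/4},\qquad\gamma=b^4 .$$

Define $\beta_{jj}$ by $\vartheta_j\beta_{jj}=a_{jj}+ib$. For $j<k$ the ratio $\vartheta_j/\vartheta_k$ is not real. So there is a $\beta_{jk}=\beta_{kj}$ with $\operatorname{Re}\vartheta_j\beta_{jk}=a_{jk}$ and $\operatorname{Re}\vartheta_k\beta_{jk}=a_{kj}$.

The eigenvalues of the linear $(A_j,V_j)$ block solve $(s-r_j)(s+\mu)=\chi_j$. They are $-\mu(1+o(1))$ and $r_j+(1+o(1))\chi_j/\mu$. Both have negative real part for large $b$, which proves (a).

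Put $x_j=|A_j|^2$ for all $j\le m$, and

$$W_j=V_j-\frac{\chi_jA_j}{\mu+ibx_j},\qquad Y_{jk}=B_{jk}-\beta_{jk}A_jA_k .$$

Define $\mathcal R$ by $(x_1,\dots,x_m)\in\mathcal K$, $|W_j|\le b^{-1/4}$ and $|Y_{jk}|\le b^{-1}$. Then (d) is clear. Uniformly on $\mathcal R$, as $b\to\infty$,

$$V_j=(\lambda_j+i)A_j/x_j+O(b^{-1/4}),\qquad \dot A_j=ibx_jA_j+O(1).$$

Computing $\operatorname{Re}\bar A_j\dot A_j$ from (3.1) shows that (3.2) holds with error $O(b^{-1/4})$. This gives (c), and strict inward motion on the faces inherited from $\mathcal K$.

It also gives $\dot x_j=O(1)$, so that

$$\dot W_j=\chi_jA_j-\mu V_j-\frac{ibx_j\chi_jA_j}{\mu+ibx_j}+O(1)=-\mu W_j+O(1).$$

Finally, $\dot Y_{jk}=-\gamma Y_{jk}+O(b^2)$. Since $\mu b^{-1/4}=b^{1/2}$ and $\gamma b^{-1}=b^3$, the motion is strictly inward on the remaining faces. This proves (b). Q.E.D.

We next carry all the amplitudes on one real signal, each at its own frequency. For distinct positive $\nu_1,\dots,\nu_J$ and complex $\Gamma_j\in L^1(0,\infty)$, write

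$$k_N(s)=2\operatorname{Re}\sum_{j=1}^J\Gamma_j(s)e^{iN\nu_js},\qquad (k_N*q)(\tau)=\int_0^\infty k_N(s)q(\tau-s)\,ds. \tag{3.3}$$

**Lemma 3.** *There are $J\ge d$, such $\nu_j$ and $\Gamma_j$, and positive constants $\bar u$, $\eta\le1$, $\Delta\le1$ and $N_0$ with the following property. For $N\ge N_0$ and $x^0\in\mathcal Q$ there is a real function $q^-$, supported in $[-1,0]$, with*

$$|q^-|\le\bar u^2,\qquad |(k_N*q^-)(0)|\le\bar u-1 .$$

*Let $u$ be real and continuous on $[0,\tau_1]$ or on $[0,\infty)$. Put $q=q^-$ at negative times and $q=u^2$ thereafter. If*

$$|u-k_N*q|\le\eta \tag{3.4}$$

*on that interval, then $|u|\le\bar u$ there. If the interval is $[0,\infty)$, then also:*

*(i) $u$ simulates $g$ from $x^0$, with window $\Delta$ and frequencies $N\nu_1,\dots,N\nu_d$;*

*(ii) $\max u-\min u\ge1/2$ on every interval of length $\Delta$.*

**Proof.** Take rationally independent positive numbers $\nu_1,\dots,\nu_m$. Complete the list $\nu_1,\dots,\nu_J$ with the sums $\nu_j+\nu_k$, $j\le k\le m$. Consider the linear system, started from zero at time $-1$,

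$$\begin{aligned}
\dot A_j&=r_jA_j+V_j+\tfrac12\vartheta_j\,q\,e^{-iN\nu_j\tau},\\
\dot V_j&=\chi_jA_j-\mu V_j,\\
\dot B_{jk}&=-\gamma B_{jk}+\gamma\beta_{jk}(2-\delta_{jk})^{-1}q\,e^{-iN(\nu_j+\nu_k)\tau},
\end{aligned} \tag{3.5}$$

where $\delta_{jk}$ is the Kronecker symbol. Its output is

$$u^0=2\operatorname{Re}\Big[\sum_{j\le m}A_je^{iN\nu_j\tau}+\sum_{j\le k\le m}B_{jk}e^{iN(\nu_j+\nu_k)\tau}\Big].$$

Then $u^0=k_N*q$, where the $\Gamma_j$ are the impulse responses of the blocks of (3.5). They do not depend on $N$, and they are integrable by Lemma 2(a).

Choose a finite $\varepsilon/2$-net of $\mathcal Q$ consisting of interior points, and lift it to $\mathcal R$ by Lemma 2(d). Each block of (3.5) is controllable by a complex input, unless $\beta_{jk}=0$, and in that case its target value is zero. So bounded inputs $q_j$ on $[-1,0]$, used in place of $qe^{-iN\nu_j\tau}$, steer the system to the lift of a net point nearest $x^0$. Set

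$$q^-=2\operatorname{Re}\sum_{j\le J}q_je^{iN\nu_j\tau}.$$

By the Riemann–Lebesgue lemma, the resulting $Z(0)$ tends to that lift as $N\to\infty$. Thus $Z(0)\in\mathcal R$ for large $N$.

Let $\mathcal R'$ be a compact neighbourhood of $\mathcal R$. Choose $\bar u$, independent of $N$ and $x^0$, so that $|q^-|\le\bar u^2$, and so that $|u^0|\le\bar u-1$ whenever $Z\in\mathcal R'$.

While $Z\in\mathcal R'$, (3.4) gives $q=(u^0)^2+O(\eta)$, and $|\dot Z|\le K$ uniformly in $N$. By rational independence, the coefficient of $e^{iN\nu_j\tau}$ in $(u^0)^2$ is $2\sum_kB_{jk}\bar A_k$ for $j\le m$. The coefficient of $e^{iN(\nu_j+\nu_k)\tau}$ is $(2-\delta_{jk})A_jA_k$. Hence the nonoscillating terms of (3.5) are exactly those of (3.1).

Integrating the finitely many oscillating terms by parts shows that $Z$ is a $K(\eta+1/N)$-solution of (3.1) until it leaves $\mathcal R'$. Suppose that $Z(n)\in\mathcal R$ at an integer time $n$. By Gronwall's inequality, $Z$ stays within $K(\eta+1/N)$ of the exact orbit through $Z(n)$ during $[n,n+2]$. The time-one image of $\mathcal R$ is a compact subset of its interior. So for small $\eta$ and large $N$, the path stays in $\mathcal R'$ and $Z(n+1)\in\mathcal R$. By induction it never leaves $\mathcal R'$, and $|u|\le\bar u$.

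For $j\le d$ and any constant $c$ with $|c|\le\bar u$,

$$\frac1\Delta\int_\tau^{\tau+\Delta}(u(s)-c)e^{-iN\nu_js}ds=A_j(\tau)+O\Big(\Delta+\eta+\frac1{N\Delta}\Big).$$

Choose $\Delta$ and $\eta$ small, and then $N_0$ large. With $c=0$, assertion (i) follows from the comparison with exact orbits, Lemma 2(c) and the uniform continuity of $g$ near $\mathcal Q$. With $c=u(\tau)$, assertion (ii) follows because $|A_1|\ge1$ on $\mathcal R$. Q.E.D.

## 4. Construction of the Moving Average

For a boundary polynomial, let $\Psi(t)=\ell e^{Ht}\mathbf 1$ be the impulse response of the linear part of (2.3).

**Lemma 4.** *Let $k_N$ be any family of the form (3.3), and let $\eta'>0$. There are $\kappa,\Lambda,\Omega>0$ such that, for every large $p$, some boundary polynomial has coefficients satisfying (2.2) and*

$$\int_0^\infty|\kappa^{-1}\Psi(T\tau)-k_N(\tau)|\,d\tau\le\eta',\qquad T=p/\Lambda,\quad N=\Omega T. \tag{4.1}$$

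**Proof.** By $L^1$ approximation we may assume that the $\Gamma_j$ are smooth, with compact support in $(0,\infty)$.

*Part 1. A polynomial that is only just positive real.* Let $L=2J+1$ and $\zeta_j=e^{2\pi ij/L}$. For real $\alpha_k$ put

$$Q(z)=\sum_{k=1}^J\alpha_k(2z^k-z^{L-k}-z^{L+k}).$$

Then $Q(0)=Q(1)=0$, and

$$\operatorname{Re}Q(e^{i\omega})=2(1-\cos L\omega)\sum_k\alpha_k\cos k\omega,\qquad Q(\zeta_j)=2i\sum_k\alpha_k\sin\frac{2\pi jk}L .$$

The $J\times J$ sine matrix has square $(L/4)I$. So we can arrange that $Q(\zeta_j)=i/\nu_j$ for $1\le j\le J$. Define

$$C_0(z)=1-\frac1M\sum_{k=1}^Mz^{Lk}+\frac{Q(z)}\Omega .$$

Fix an integer $M>2/\varepsilon$, and then $\Omega$ large. The coefficients of $C_0$ satisfy (2.2), and $C_0'(1)<0$. Also $\operatorname{Re}C_0(e^{i\omega})\ge(1-\cos L\omega)/(2M)$, so $\operatorname{Re}C_0>0$ in the open disc. Since $C_0(\zeta_j)=i/(\Omega\nu_j)\ne0$, we have $C_0=(1-z)D_0$, where $D_0$ has no zero in the closed disc and $D_0(1)>0$.

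Let $F=1/C_0$. The function $F-(1+z)/(2D_0(1)(1-z))$ is analytic on the closed disc and has nonnegative real part on the circle. Hence, for $|z|<1$,

$$\operatorname{Re}F(z)\ge\frac{1-|z|^2}{2D_0(1)|1-z|^2},\qquad |F(z)|\le\frac K{|1-z|}. \tag{4.2}$$

We have $F(\zeta_j)=-i\Omega\nu_j$. The number $v_j=-\zeta_jF'(\zeta_j)$ is real, because $\operatorname{Re}F$ has a minimum along the circle at $\zeta_j$. It is positive by (4.2).

*Part 2. A perturbation at long lags.* Define smooth functions $\mu_j$ by

$$\frac{i\Omega\nu_js}{(1-\zeta_j)^2}\,\mu_j(v_js)=\kappa D_0(1)\Gamma_j(\Lambda s). \tag{4.3}$$

Take $\Lambda$ so large that their supports lie in $(0,1/2)$. Put

$$m_k=\frac2p\operatorname{Re}\sum_j\mu_j(k/p)\zeta_j^k,\qquad E(z)=\sum_km_kz^{p-1-k},\qquad C^0=C_0(1-E).$$

We have $\sum|m_k|\le K\kappa$, uniformly in $p$. Fix $\kappa$ so small that this sum is less than 1 and $C^0$ satisfies (2.2).

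For large $p$, the exponents in $E$ lie in $(p/2,\,p-\deg C_0]$. Thus $C^0$ is a boundary polynomial, with $D=D_0(1-E)$. Summation by parts gives $E(1)\to0$, so $D(1)\to D_0(1)$.

Write $[z^k]$ for the $k$th Taylor coefficient. The vector $\mathbf 1$ is the truncation of $z/(1-z)$, so

$$D(1)\Psi(t)=[z^{p-1}]\,(1-z)^{-2}e^{-t/C^0(z)} .$$

Modulo $z^p$ we have $E^2\equiv0$, and therefore $e^{-t/C^0}\equiv e^{-tF}(1-tFE)$. This gives the exact formula

$$D(1)\Psi(t)=[z^{p-1}]\frac{e^{-tF}}{(1-z)^2}-t\sum_km_k[z^k]\Phi_t,\qquad \Phi_t=\frac{Fe^{-tF}}{(1-z)^2}. \tag{4.4}$$

*Part 3. The limit.* Put $t=ps$. We estimate both terms of (4.4) in $L^1(ds)$.

Apply Cauchy's formula on the circle $z=e^{-1/p+i\omega}$. The norm of the first term is at most

$$\frac e{2\pi}\int_{-\pi}^\pi\frac{d\omega}{|1-z|^2\,p\operatorname{Re}F(z)} .$$

By (4.2) the integrand is bounded uniformly in $p$. It tends to zero almost everywhere, since $\operatorname{Re}F>0$ almost everywhere on the unit circle. So the first term tends to zero.

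Fourier inversion of $e^x\mu_j(x)$ gives $\mu_j(x)=\int\hat\mu_j(y)e^{-(1+iy)x}dy$, with $\hat\mu_j$ integrable. The Taylor coefficients of $\Phi_t$ are real. Hence the second term equals

$$-2\operatorname{Re}\sum_j\int\hat\mu_j(y)\,s\,\Phi_{ps}(z_{j,y})\,dy,\qquad z_{j,y}=\zeta_je^{-(1+iy)/p}.$$

For fixed $y$,

$$pF(z_{j,y})=-i\Omega\nu_jp+v_j(1+iy)+o(1).$$

Since $v_j>0$, it follows that in $L^1(ds)$

$$e^{-i\Omega\nu_jps}\,s\,\Phi_{ps}(z_{j,y})\to\frac{-i\Omega\nu_js}{(1-\zeta_j)^2}\,e^{-v_js(1+iy)} .$$

Moreover, for every $z$ with $|z|=e^{-1/p}$, (4.2) gives

$$\int_0^\infty s|\Phi_{ps}(z)|\,ds=\frac{|F(z)|}{|1-z|^2(p\operatorname{Re}F(z))^2}\le K|1-z|\le 2K .$$

So we may use dominated convergence in $y$. Together with (4.3), it yields

$$\int_0^\infty\Big|\Psi(ps)-2\kappa\operatorname{Re}\sum_j\Gamma_j(\Lambda s)e^{i\Omega\nu_jps}\Big|\,ds\to0 .$$

The substitution $\tau=\Lambda s$ gives (4.1). Q.E.D.

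**Lemma 5.** *For every large $p$ there are a boundary polynomial satisfying (2.2), a compact convex set $\mathcal X\subset\{\ell\xi>-1\}$ containing 0, a compact set $\mathcal X_0$ in its interior, and positive numbers $\sigma,T,\eta_1,c_*$ with the following property.*

*For each $x^0\in\mathcal Q$ there is $\xi^*\in\mathcal X_0$ such that every $\mathcal X$-valued $\eta_1$-solution of (2.3) with $|\xi(0)-\xi^*|\le\eta_1$ takes all its values in $\mathcal X_0$. If it is defined on $[0,\infty)$, then $|\xi(t)|\ge c_*$ for all $t$, and $u(\tau)=\ell\xi(T\tau)/\sigma$ satisfies (i) and (ii) of Lemma 3.*

**Proof.** Apply Lemma 4 to the kernels of Lemma 3, with $\eta'=\eta/(6(\bar u+1)^2)$. Put $\sigma=2/(\kappa T)$. As $p\to\infty$ we have $\sigma\to0$ and $N\to\infty$. So we may assume that $N\ge N_0$ and $\sigma(\bar u+1)\le1/2$. Let $L_0=1+\int_0^\infty|e^{Hs}\mathbf 1|\,ds$, and set

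$$\mathcal X_0=\{|\ell\xi|\le\sigma\bar u,\ |\xi|\le L_0\},\qquad \mathcal X=\{|\ell\xi|\le\sigma(\bar u+1),\ |\xi|\le L_0+1\},$$

$$\xi^*=\frac{\sigma^2}2\int_0^\infty e^{Hs}\mathbf 1\,q^-(-s/T)\,ds .$$

The bounds on $q^-$ in Lemma 3, with (4.1), show that $\xi^*\in\mathcal X_0$.

Define $q$ as in Lemma 3. Let $\tilde q=q^-$ at negative times and $\tilde q=u^2/(1+\sigma u)$ thereafter. The defect $r(t)=\xi(t)-\xi(0)-\int_0^tf(\xi)\,ds$ satisfies $|r(t)-r(s)|\le\eta_1(1+t-s)$. Its contribution to the variation of constants formula is

$$e^{Ht}r(t)-\int_0^tHe^{H(t-s)}(r(t)-r(s))\,ds,$$

which has norm at most $K_p\eta_1$. Consequently, uniformly in $t$,

$$\Big|\xi(t)-\frac{\sigma^2}2\int_0^\infty e^{Hs}\mathbf 1\,\tilde q\Big(\frac{t-s}T\Big)ds\Big|\le K_p\eta_1. \tag{4.5}$$

As $\sigma^2|\tilde q|/2\le1$, this gives $|\xi(t)|\le L_0$ for small $\eta_1$.

Apply $\ell/\sigma$ to (4.5), and use (4.1) and $\sigma T/2=1/\kappa$. We obtain

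$$|u-k_N*q|\le2(\bar u+1)^2\eta'+2\sigma(\bar u+1)^3\|k_N\|_{L^1}+K_p\eta_1 .$$

The norms $\|k_N\|_{L^1}$ are bounded in $N$. Taking $p$ large and then $\eta_1$ small makes the right side at most $\eta$. Lemma 3 now gives $|u|\le\bar u$, so $\xi(t)\in\mathcal X_0$. On $[0,\infty)$ it also gives (i) and (ii).

By (ii), $|\ell\xi|\ge\sigma/4$ somewhere in each interval $[t,t+T]$. Since $|f(\xi)|\le K_p|\xi|$ on $\mathcal X$, Gronwall's inequality bounds $|\ell\xi|$ on that interval by $K_p(|\xi(t)|+\eta_1)$. Decreasing $\eta_1$ once more yields $c_*$. Q.E.D.

## 5. Trapping of $\{X_n\}$ and the Failure of Convergence

Put $\psi_n=(\phi_n',w_n,\dots,w_{n-p+1})'$. Given $n_0$ and a compact set $\mathcal D\subset\mathcal S$, let $n_1$ be the first $n\ge n_0$ at which $X_n\notin\mathcal D$ or $|R_n-I|>1/2$.

**Lemma 6.** *Let $\beta,K_0>0$, and let $n_0$ be large enough. Condition on the past at time $n_0$, and suppose that $|\psi_{n_0}|\le K_0$. With conditional probability at least $1-\beta$, the following quantities have norm at most $\beta$ for all finite $n\in[n_0,n_1]$:*

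$$X_n-X_{n_0}-\sum_{k=n_0}^{n-1}a_kR_k^{-1}\bar h(X_k), \tag{5.1}$$

$$\sum_{k=n_0}^{n-1}a_k\big(\tilde y_{k+1}^2-\rho_0(X_k)\big), \tag{5.2}$$

*and, for (E1) and (E2),*

$$R_n-R_{n_0}-\sum_{k=n_0}^{n-1}a_k(G(X_k)-R_k). \tag{5.3}$$

**Proof.** Let $n_2$ be the smaller of $n_1$ and the first $n\ge n_0$ with $|\psi_n|>\log^2n$. Let $\mathcal E$ be the event that $|w_n|\le\log n$ for all $n>n_0$. Its probability tends to 1 as $n_0\to\infty$. The symbol $O^*$ will absorb powers of $\log n$.

On $\mathcal E$, for $n<n_2$, the increments of $X_n$ and $R_n$ are $O^*(a_n)$, and

$$\psi_{n+1}=\mathcal A(X_n)\psi_n+\mathbf b\,w_{n+1}+O^*(a_n).$$

Here $\mathbf b$ is a fixed vector, and the last term occurs only for (E2). The matrix $\mathcal A(x)$ is block triangular. Its diagonal blocks are the companion matrix of the filter $1/C_x$ and a nilpotent shift, so it is stable on $\mathcal S$.

On a compact neighbourhood of $\mathcal D$ in $\mathcal S$, the matrices $\sum_k(\mathcal A(x)')^k\mathcal A(x)^k$ define smoothly varying norms $|\cdot|_x$. In these norms $\mathcal A(x)$ contracts by a fixed factor $\lambda<1$. Thus

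$$|\psi_{n+1}|_{X_{n+1}}\le(1+o(1))\big(\lambda|\psi_n|_{X_n}+K\log(n+1)\big).$$

It follows that $|\psi_n|\le K\log n$ up to and including time $n_2$. So $n_2=n_1$ on $\mathcal E$ when $n_0$ is large.

Before this time, $X_{n+1}-X_n=a_nR_n^{-1}\phi_n\tilde y_{n+1}+O^*(a_n^2)$. For (E1) and (E2), also $R_{n+1}-R_n=a_n(\phi_n\phi_n'-R_n)$. Now $\tilde y_{n+1}-w_{n+1}$ is linear in $\psi_n$. Hence each component of $R_n^{-1}\phi_n\tilde y_{n+1}$, $\phi_n\phi_n'$ and $\tilde y_{n+1}^2-1$ is a martingale difference plus a quadratic form $\psi_n'Q_n\psi_n$. The matrix $Q_n$ is symmetric and is a smooth function of $(X_n,R_n)$.

Put $\Sigma_n=\sum_k(\mathcal A(X_n)')^kQ_n\mathcal A(X_n)^k$. With the parameters frozen, the stationary mean of the form is $\mathbf b'\Sigma_n\mathbf b$. We have

$$\begin{aligned}
\psi_n'Q_n\psi_n-\mathbf b'\Sigma_n\mathbf b={}&\psi_n'\Sigma_n\psi_n-\psi_{n+1}'\Sigma_n\psi_{n+1}+O^*(a_n)\\
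&+2w_{n+1}\mathbf b'\Sigma_n\mathcal A(X_n)\psi_n+(w_{n+1}^2-1)\mathbf b'\Sigma_n\mathbf b .
\end{aligned}$$

Multiply by $a_n$ and sum. Since $a_{n+1}\Sigma_{n+1}-a_n\Sigma_n=O^*(a_n^2)$, summation by parts bounds the contribution of the first line by $O^*(a_{n_0})+\sum_{n\ge n_0}O^*(a_n^2)$. Each martingale, stopped at $n_2$, has variance at most $\sum_{n\ge n_0}O^*(a_n^2)$. Both bounds tend to zero because $\alpha>1/2$. Doob's inequality completes the proof. Q.E.D.

**Theorem.** *Let $0<\varepsilon<1$, and let $g$ be a continuous vector field pointing into $\mathcal Q$. For every sufficiently large $p$ there is a nonempty open set $\Theta\subset\mathcal S$, all of whose points satisfy (2.2), with the following property.*

*Take any $\theta\in\Theta$, any of (E1)–(E3), any initial condition and any $x^0\in\mathcal Q$. Then there is $t^0\ge0$ such that, on an event of positive probability:*

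*(a) $X_n$ eventually stays in a compact subset of $\mathcal S\setminus\{\theta\}$ and has no limit;*

*(b) $\liminf_n n^{-1}\sum_{k\le n}\tilde y_k^2>1=Ew_1^2$;*

*(c) $u(\tau)=v'(X(t^0+T\tau)-\theta)$ simulates $g$ from $x^0$.*

*The vector $v$, the scale $T$, the window and the frequencies depend only on $g$, $\varepsilon$ and $p$.*

**Proof.** *Part 1. Choice of $\Theta$.* Take the objects of Lemma 5. We may assume that $\eta_1$ is less than the distance from $\mathcal X_0$ to the complement of $\mathcal X$. Choose $0<\eta_2<1/6$ so that, for $\xi\in\mathcal X$,

$$|R-I|\le3\eta_2,\quad |h-f(\xi)|\le\eta_2\quad\Longrightarrow\quad|R^{-1}h-f(\xi)|\le\eta_1/2. \tag{5.4}$$

By Lemma 1 we can fix $\delta>0$ so that $\theta=\theta^\delta$ satisfies (2.2), the set $\mathcal D=\theta+\delta\mathcal X$ lies in $\mathcal S$, and

$$|\bar h(\theta+\delta\xi)/\delta-f(\xi)|<\eta_2,\qquad|G(\theta+\delta\xi)-I|<\eta_2\qquad(\xi\in\mathcal X). \tag{5.5}$$

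The functions $\bar h$ and $G$ are jointly continuous in their argument and the true parameter. So these conditions hold on an open neighbourhood $\Theta$ of $\theta^\delta$. Fix $\theta\in\Theta$, and put $\xi_n=(X_n-\theta)/\delta$.

*Part 2. Reaching $\xi^*$.* We claim that there is $K_0$ such that, for every large $n_0$, the event

$$|\xi_{n_0}-\xi^*|<\eta_1,\qquad|R_{n_0}-I|<\eta_2,\qquad|\psi_{n_0}|<K_0 \tag{5.6}$$

has positive probability.

Any sequence of residuals is produced by some sequence of observations. For (E1) and (E3), choose $y_{n+1}$ so that $\tilde y_{n+1}=e_{n+1}$. For (E2), choose it so that $\tilde y_{n+1}=(1+\phi_n'S_n^{-1}\phi_n)e_{n+1}$. Then

$$X_{n+1}=X_n+J_n\phi_ne_{n+1},$$

where $J_n$ is $S_{n+1}^{-1}$ for (E1), $S_n^{-1}$ for (E2), and $a_nI$ for (E3).

Call the residuals *idle* while they repeat the block consisting of $p$ zeros followed by $\sqrt{p+1}$. During an idle run $\phi_ne_{n+1}=0$, so $X_n$ does not move. Each block after the first adds $(p+1)I$ to $S_n$. Hence $R_n\to I$ and $J_n/a_n\to I$ as the run is prolonged.

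To move coordinate $j$ by an amount $s$, begin with a long idle run. Follow it by $p$ zeros, the residual 1, and $j-1$ zeros. Now $\phi_n$ is the $j$th unit vector. Taking $e_{n+1}=s/a_n$ makes the desired move, with an error that tends to zero as the run is lengthened.

After $p$ such moves, $|\xi_n-\xi^*|<\eta_1$. Let the residuals be idle from then on. The corresponding observations are bounded. Since $C$ is invertible, so is the noise sequence that produces them from zero initial values.

For this noise sequence, (5.6) holds at all large $n_0$ with one constant $K_0$. By continuity it holds on an open set of values of $(w_{1-p},\dots,w_{n_0})$. Such a set has positive Gaussian probability, and the claim follows.

*Part 3. No escape.* Let $\beta\le\eta_2$ be small and $n_0$ large. Intersect (5.6) with the event of Lemma 6. The intersection has positive probability, and we work on it.

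For (E1) and (E2), denote (5.3) by $r_n$ and put $\tilde R_n=R_n-I-r_n$. Then

$$\tilde R_{n+1}=(1-a_n)\tilde R_n+a_n(G(X_n)-I-r_n).$$

Hence $|R_n-I|\le\eta_2+2\beta\le3\eta_2<1/2$ for $n\le n_1$. For (E3) this is trivial. So a finite $n_1$ would require $\xi_{n_1}\notin\mathcal X$.

Set $t^0=t_{n_0}$ and $\xi(t)=(X(t^0+t)-\theta)/\delta$. By (5.1), every step up to time $n_1$ satisfies

$$|\xi_{n+1}-\xi_n|\le2\beta/\delta+K_pa_{n_0}.$$

Since $\mathcal X$ is convex, the path $\xi(\cdot)$ lies in $\mathcal X$ through step $n_1-1$. By (5.1), (5.4) and (5.5), it is an approximate solution of (2.3) there, with tolerance at most

$$\eta_1/2+K_p(\beta/\delta+a_{n_0}).$$

For small $\beta$ and large $n_0$, both this tolerance and the step bound are at most $\eta_1$. If $n_1$ were finite, Lemma 5 would give $\xi_{n_1-1}\in\mathcal X_0$, and hence $\xi_{n_1}\in\mathcal X$. Therefore $n_1=\infty$.

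*Part 4. Conclusions.* Lemma 5 now applies on $[0,\infty)$. It gives (c), with $v'=\ell/(\sigma\delta)$, and $|X_n-\theta|\ge\delta c_*$ for $n\ge n_0$. Property (ii) of Lemma 3 rules out a limit. This proves (a).

Let $\rho_*>0$ be the minimum of $\rho_0-1$ on $\{x\in\mathcal D:|x-\theta|\ge\delta c_*\}$. It does not depend on $\beta$ or $n_0$, so we may also require $2\beta<a\rho_*$. Summation by parts in (5.2) gives

$$\Big|\sum_{k=n_0}^{n-1}\big(\tilde y_{k+1}^2-\rho_0(X_k)\big)\Big|\le\frac{2\beta}{a_{n-1}}\le\frac{2\beta n}a .$$

Hence the lower limit in (b) is at least $1+\rho_*-2\beta/a>1$. Q.E.D.

**The self-tuning regulator.** Consider the plant

$$Y_{n+1}=\theta_0'\varphi_n+U_n+w_{n+1}+\sum_{j=1}^pc_jw_{n+1-j},\qquad\varphi_n=(Y_n,\dots,Y_{n-p+1})' .$$

It has no zeros, and its input gain is known. The regulator of Åström and Wittenmark [15] computes $\hat\theta_n$ by recursive least squares regression of $Y_{k+1}-U_k$ on $\varphi_k$, and applies $U_n=-\hat\theta_n'\varphi_n$. For its optimality under martingale difference disturbances, see [16, 17].

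**Corollary.** *Let $(c_1,\dots,c_p)'\in\Theta$. For every $\theta_0\in R^p$ and every initial condition, with positive probability $\hat\theta_n$ has no limit and $\liminf_nn^{-1}\sum_{k\le n}Y_k^2$ exceeds the minimum variance 1.*

**Proof.** The variables $X_n=\hat\theta_n-\theta_0$ and $e_n=Y_n$ obey (E1). Q.E.D.

**Remarks.** From time $n_0$ on, the trapped estimates stay in a compact set of invertible parameters. A rule that rejects noninvertible estimates would never act on them.

The proof gives no numerical value for $p$ and does not decide the question at low orders. It also leaves open whether (1.1) can be replaced by $\operatorname{Re}C>0$ for (E1) and (E2) on pure moving averages.
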